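# A Short Proof of the Characterization of Causally Fair Features

Claude

*Autonomous unpublished manuscript*

**Abstract.** Galhotra, Shanmugam, Sattigeri and Varshney characterized the features that can be added to a dataset without making its Bayes optimal classifier causally unfair. Their proof passes through four auxiliary lemmas that use do-calculus and expand interventional distributions. We give a proof that needs neither. Fairness reduces to a single conditional independence, and the rest follows from the observation that the first set of selected features contains its own non-admissible parents. The printed statement is ambiguous in three places. We fix a reading of each and show by small examples that the stronger readings are false.

**Keywords:** causal fairness, feature selection, d-separation

## 1 Introduction

A classifier that never sees a sensitive attribute can still depend on it through other features. Anyone who joins new features to a training set therefore needs to know which of them are safe. Galhotra et al. [3] study this question under the causal fairness notion of Salimi et al. [9], where sensitive attributes may influence a prediction only through designated *admissible* attributes. Their algorithm `SeqSel` selects features in two phases of conditional independence (CI) tests. Their main result, Theorem 1 of [3], says that a feature is safe exactly when it meets one of three conditions.

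The original proof handles the conditions one at a time. *We check all of them against one criterion, using only walks in the causal graph.* Table 1 compares the two arguments.

| Step | Proof in [3] | This paper |
|---|---|---|
| Condition (i) suffices | Lemma 5, from the do-calculus Lemmas 9 and 10 | Special case of (iii) |
| Condition (ii) suffices | Lemma 6, a second interventional computation | Instance of the criterion |
| Condition (iii) suffices alongside second-phase features | Interaction not discussed | Join two walks |
| A rejected feature stays predictive alongside any selected features | Asserted | One walk avoids them all |

*Table 1: The steps of the two proofs.*

This paper contributes the following.

- We prove the characterization without do-calculus and without any lemma of [3]. The one outside fact used is the standard description of d-separation by walks.
- We supply the two steps, in the last two rows of Table 1, that the original argument leaves open.
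- We show that the statement cannot be read more strongly. In particular, sufficiency fails for some subsets of the selected features, and necessity requires the graphical form of fairness used in [3].

The proof is complete at the end of Section 4. Section 5 concerns only the wording of the statement.

## 2 Preliminaries

This section fixes the graphical language and the fairness notion. Bold letters denote sets of variables.

### 2.1 Causal DAGs

**Causal model.** Each variable of a causal DAG $G$ is a function of its parents and of its own noise, and the noises are independent. An intervention $\mathrm{do}(\mathbf Z=\mathbf z)$ replaces the functions of $\mathbf Z$ by constants.

**Open walks.** A *walk* is a sequence of vertices in which consecutive vertices are adjacent. Vertices may repeat, and length zero is allowed. An occurrence of a vertex is a *collider* if it is internal and both of its edges on the walk point into it. A walk is *$\mathbf Z$-open* if its colliders are exactly its occurrences of vertices of $\mathbf Z$.

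For disjoint sets $\mathbf V_1,\mathbf V_2,\mathbf Z$, the set $\mathbf Z$ d-separates $\mathbf V_1$ from $\mathbf V_2$ if and only if no $\mathbf Z$-open walk joins them [10, Section 5.1]. The tail of an edge is never a collider, so

$$\text{on a $\mathbf Z$-open walk, the tail of every edge lies outside $\mathbf Z$.}\tag{$*$}$$

### 2.2 Causal Fairness

Let $\mathbf S$ be the sensitive attributes, $\mathbf A$ the admissible attributes, and $Y'$ the output of a classifier. Fairness asks that

$$\Pr[Y'=y\mid \mathrm{do}(\mathbf S=\mathbf s,\mathbf A=\mathbf a)]\ \text{ does not depend on }\mathbf s,\text{ for all }y,\mathbf a.\tag{1}$$

Let $G'$ be the causal graph with $Y'$ added and with the edges into $\mathbf S\cup\mathbf A$ deleted. Section 2.3 of [3] identifies (1) with the following condition, and the proof of necessity there ends by exhibiting a path that violates it.

**Definition 1 (Causal fairness).** The classifier is *fair* if $\mathbf A$ d-separates $\mathbf S$ from $Y'$ in $G'$.

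A fair classifier always satisfies (1), as Lemma 1 shows. The converse holds when faithfulness extends to $G'$, which is implicit in [3]. Section 5.3 describes what happens otherwise.

## 3 Problem Statement

We now recall the setting of [3] and reduce fairness to one independence. The vertices of $G$ are partitioned into $\mathbf S$, $\mathbf A$, the candidate features $\mathbf X$, and the target $Y$. Both assumptions below are made in [3].

**Assumption 1.** The observational distribution $P$ is Markov and faithful to $G$, so conditional independence, written $\perp$, coincides with d-separation. The target $Y$ has no children.

**Assumption 2.** The classifier trained on $\mathbf F$, where $\mathbf A\subseteq\mathbf F\subseteq\mathbf A\cup\mathbf X$, generates $Y'$ by the mechanism $P(Y\mid\mathbf F)$. Interventions leave this mechanism unchanged.

**Classifier training.** The parents of $Y'$ are the features that its mechanism actually uses. That is, $\mathrm{Pa}(Y')$ is the smallest $\mathbf M\subseteq\mathbf F$ with $P(Y\mid\mathbf F)=P(Y\mid\mathbf M)$.[^1] We call $\mathbf F$ *fair* if this classifier is fair.

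[^1]: This is the Markov boundary [8] of $Y$ in $\mathbf F$. To see that it exists, let $\mathbf M$ consist of the $Z\in\mathbf F$ with $Z\not\perp Y\mid\mathbf F\setminus\{Z\}$. Every set with the required property contains $\mathbf M$. The set $\mathbf M$ has the property too: an $\mathbf M$-open walk from $Y$ to $\mathbf F\setminus\mathbf M$, stopped at its first vertex $Z\in\mathbf F\setminus\mathbf M$, would be $(\mathbf F\setminus\{Z\})$-open and would put $Z$ in $\mathbf M$.

**Problem intuition.** Let $G_{\bar{\mathbf A}}$ be $G$ without the edges into $\mathbf A$. Let $\mathbf U$ consist of $\mathbf S$ and its descendants in $G_{\bar{\mathbf A}}$. Thus $\mathbf U$ is the set of vertices reached from $\mathbf S$ by directed paths that avoid $\mathbf A$. A fair classifier may be given members of $\mathbf U$, but it must have no use for them.

**Lemma 1.** *The set $\mathbf F$ is fair if and only if*
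$$Y\perp\mathbf F\cap\mathbf U\ \mid\ \mathbf F\setminus\mathbf U.$$
*In that case (1) holds.*

*Proof.* In $G'$ the vertices of $\mathbf S\cup\mathbf A$ have no parents. Hence the $\mathbf A$-open walks from $\mathbf S$ have no colliders, and they are exactly the directed paths from $\mathbf S$. So $\mathbf F$ is fair if and only if $\mathrm{Pa}(Y')\subseteq\mathbf F\setminus\mathbf U$, which is the stated independence.

Under the intervention in (1), each variable outside $\mathbf U$ is either fixed by $\mathbf a$ or computed from its noise and from parents outside $\mathbf U$. None of these variables involves $\mathbf s$, so a fair $Y'$ does not either. ∎

## 4 Solution Approach

We first recall the sets that `SeqSel` selects. Two short lemmas about them then give the theorem.

### 4.1 Algorithm

The two phases of `SeqSel` compute

$$\mathbf C_1=\{X\in\mathbf X:\ X\perp\mathbf S\mid\mathbf A'\text{ for some }\mathbf A'\subseteq\mathbf A\},$$

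$$\mathbf C_2=\{X\in\mathbf X\setminus\mathbf C_1:\ X\perp Y\mid\mathbf A\cup\mathbf C_1\}.$$

The output is $\mathbf C=\mathbf C_1\cup\mathbf C_2$.

### 4.2 Theoretical Analysis

The main observation is that a test passed in the first phase is also passed by every non-admissible parent.

**Lemma 2.** *Every parent of a vertex of $\mathbf C_1$ lies in $\mathbf A\cup\mathbf C_1$. Consequently $\mathbf C_1\cap\mathbf U=\emptyset$.*

*Proof.* Let $X\perp\mathbf S\mid\mathbf A'$, and let $W\notin\mathbf A$ be a parent of $X$. An $\mathbf A'$-open walk from $\mathbf S$ to $W$ would extend along $W\to X$, so there is none, not even of length zero. Since $Y$ has no children, $W\in\mathbf X$, and hence $W\in\mathbf C_1$.

It follows that a directed path that avoids $\mathbf A$ and ends in $\mathbf C_1$ lies entirely in $\mathbf C_1$. It therefore cannot start in $\mathbf S$. ∎

As a result, no choice of selected features makes a rejected feature redundant.

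**Lemma 3.** *If $X\in\mathbf X\setminus\mathbf C$ and $\mathbf A\subseteq\mathbf Z\subseteq\mathbf A\cup\mathbf C$, then $X\not\perp Y\mid\mathbf Z$.*

*Proof.* Since $X\notin\mathbf C$, there is an $(\mathbf A\cup\mathbf C_1)$-open walk from $X$ to $Y$. It avoids $\mathbf C_2$, because its portion from such a vertex to $Y$ would also be open. It avoids $\mathbf C_1$, because such a vertex would be a collider whose incoming edges have their tails in $\mathbf A\cup\mathbf C_1$ by Lemma 2, contrary to $(*)$. The sets $\mathbf Z$ and $\mathbf A\cup\mathbf C_1$ agree outside $\mathbf C$, so the same walk is $\mathbf Z$-open. ∎

We can now prove Theorem 1 of [3], with its quantifiers written out.

**Theorem 1.** *For $X\in\mathbf X$, consider the conditions*

- *(i) $X\perp\mathbf S\mid\mathbf A'$ for some $\mathbf A'\subseteq\mathbf A$;*
- *(ii) $X\perp Y\mid\mathbf A\cup\mathbf C'$ for some $\mathbf C'\subseteq\mathbf C_1\setminus\{X\}$;*
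- *(iii) $X$ is not a descendant of $\mathbf S$ in $G_{\bar{\mathbf A}}$.*

*The set $\mathbf F=\mathbf A\cup\mathbf T\cup\{X\}$ is fair for some $\mathbf T\subseteq\mathbf C_1\cup\mathbf C_2$ if and only if (i), (ii) or (iii) holds. More precisely:*

- *(a) If none of the conditions holds, then $\mathbf F$ is unfair for every $\mathbf T\subseteq\mathbf C_1\cup\mathbf C_2$.*
- *(b) If one of them holds, then $\mathbf F$ is fair, and satisfies (1), both for $\mathbf T=\mathbf C_1$ and for $\mathbf T=\mathbf C_1\cup\mathbf C_2$.*

*Proof.* Every member of $\mathbf C$ satisfies (i) or (ii), and by Lemma 3 no other feature does. Condition (iii) says that $X\notin\mathbf U$. So all three conditions fail exactly when $X\in\mathbf U\setminus\mathbf C$.

(a) Here $X\in\mathbf F\cap\mathbf U$ and $\mathbf A\subseteq\mathbf F\setminus\mathbf U\subseteq\mathbf A\cup\mathbf C$. Lemma 3 gives $X\not\perp Y\mid\mathbf F\setminus\mathbf U$, so $\mathbf F$ is unfair by Lemma 1.

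(b) Here $\mathbf F\cap\mathbf U\subseteq\mathbf C_2$ by Lemma 2. For $\mathbf T=\mathbf C_1$, either $\mathbf F\cap\mathbf U$ is empty, or it is $\{X\}$ and $\mathbf F\setminus\mathbf U=\mathbf A\cup\mathbf C_1$. In both cases the independence of Lemma 1 holds. This already proves the equivalence.

For $\mathbf T=\mathbf C$, suppose that an $(\mathbf F\setminus\mathbf U)$-open walk leads from some $Z\in\mathbf F\cap\mathbf U$ to $Y$. We turn it into an $(\mathbf A\cup\mathbf C_1)$-open walk from $Z$ to $Y$, which contradicts $Z\in\mathbf C_2$.

Stop the walk at the first vertex $W$ that equals $Y$ or lies outside $\mathbf U\cup\mathbf A$. The two conditioning sets agree on all earlier vertices, because both meet $\mathbf U\cup\mathbf A$ in $\mathbf A$. If $W=Y$, we are done.

Otherwise $W\in\mathbf X\setminus\mathbf U$. The last edge cannot point into $W$: a tail in $\mathbf A$ would violate $(*)$, and a tail in $\mathbf U$ would put $W$ in $\mathbf U$. So $W$ is its tail, and $(*)$ gives $W\notin\mathbf F$. Hence $W\notin\mathbf C$, and there is an $(\mathbf A\cup\mathbf C_1)$-open walk from $W$ to $Y$. Append it. The junction $W$ is a non-collider outside $\mathbf A\cup\mathbf C_1$, so the result is the required walk. ∎

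**Remark 1.** Other choices of $\mathbf T$ follow directly from Lemmas 1 and 2.

- Under (i) or (iii), every $\mathbf T\subseteq\mathbf C_1$ works, since $\mathbf F\cap\mathbf U=\emptyset$.
- Under (ii), $\mathbf T=\mathbf C'$ works, since $\mathrm{Pa}(Y')\subseteq\mathbf A\cup\mathbf C'$.
- Under (i) or (ii), every $\mathbf T$ between $\mathbf C_1$ and $\mathbf C$ works. Indeed, no $(\mathbf A\cup\mathbf C_1)$-open walk joins $\mathbf C_2$ to $Y$, so $\mathrm{Pa}(Y')\subseteq\mathbf A\cup\mathbf C_1$.

The statement in [3] also lets $\mathbf T$ contain admissible attributes, which does not change $\mathbf F$.

## 5 Examples

The wording in [3] leaves three questions open. **Q1** Can sufficiency be claimed for every $\mathbf T\subseteq\mathbf C$? **Q2** Can one subset of $\mathbf A$ be required to separate all of $\mathbf C'$ from $\mathbf S$? **Q3** Does necessity hold for (1) under Assumptions 1 and 2 alone?

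Each answer is no, so these readings have no proof. In the examples all variables are binary, and $P$ is any strictly positive distribution that is Markov and faithful to the graph. Every DAG has such a distribution [7].

### 5.1 The Choice of T

Take $\mathbf A=\emptyset$ and the graph $S\to X\leftarrow W\to Y$. Then $\mathbf C_1=\{W\}$, and $X$ satisfies (ii). For $\mathbf T=\emptyset$, the set $\mathbf F=\{X\}$ is unfair by Lemma 1. It also violates (1), because changing $S$ from $0$ to $1$ changes $\Pr[Y'=1]$ by

$$\big(P(Y{=}1\mid X{=}1)-P(Y{=}1\mid X{=}0)\big)\big(P(X{=}1\mid S{=}1)-P(X{=}1\mid S{=}0)\big),$$

and both factors are nonzero by faithfulness.

Requiring only $\mathbf C_1\subseteq\mathbf T$ is not enough either. Take $\mathbf A=\{A\}$ and the edges

$$S\to A\leftarrow L,\qquad A\to W_j\leftarrow L\ \ (j=1,2),\qquad S\to Z\leftarrow W_1\to X\leftarrow W_2\to Y.$$

Then $\mathbf C_1=\{L\}$, $Z\in\mathbf C_2\cap\mathbf U$, and $X$ satisfies (iii). The displayed path from $Z$ to $Y$ is $\{A,L,X\}$-open, so $\mathbf F$ is unfair for $\mathbf T=\{L,Z\}$.

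### 5.2 The Set in Condition (ii)

In [3], the set in (ii) is described by $\mathbf C'\perp\mathbf S\mid\mathbf A'$ with $\mathbf A'\subseteq\mathbf A$. Every such set of candidate features is contained in $\mathbf C_1$. The proof there treats $\mathbf C_1$ itself as such a set, and in that case the two descriptions are equivalent.

In general, $\mathbf A'$ must be allowed to vary over the members of $\mathbf C'$, as it does in `SeqSel`. Take $\mathbf A=\{A\}$ with edges $S\to A\leftarrow L$, $A\to W$ and $S\to X$, and make $L$ and $W$ parents of both $X$ and $Y$. Then $\mathbf C_1=\{L,W\}$ and $X\in\mathbf C_2$, so $X$ is safe by Theorem 1(b).

However, $X$ fails (i) and (iii), and (ii) needs $\mathbf C'=\{L,W\}$. The only subset of $\mathbf A$ that separates $L$ from $S$ is $\emptyset$, and the only one that separates $W$ from $S$ is $\{A\}$.

### 5.3 Robustness

Effects along different unblocked paths can cancel. Take $\mathbf A=\{A\}$ and the edges

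$$S\to A\leftarrow L,\qquad A\to W\leftarrow L,\qquad S\to Z\to X\leftarrow W\to Y.$$

Here $\mathbf C_1=\{L\}$ and $\mathbf C_2=\{Z\}$, and $X$ fails all three conditions. Since $Z\perp\{W,Y\}\mid\{A,L\}$, we have $\sum_wP(w\mid a,l)P(x\mid z,w)=P(x\mid a,l,z)$. For $\mathbf T=\mathbf C$ this gives

$$\begin{aligned}
\Pr[Y'=y\mid\mathrm{do}(s,a)]&=\sum_{l,z,x}P(l)\,P(z\mid s)\,P(x\mid a,l,z)\,P(y\mid a,l,z,x)\\
&=\sum_{l,z}P(l)\,P(z\mid s)\,P(y\mid a,l,z)=\sum_lP(l)\,P(y\mid a,l).
\end{aligned}$$

So (1) holds although the classifier is unfair in the sense of Definition 1.

A shift in the data distribution can always undo such a cancellation. Together with Lemma 1, the next lemma shows that Definition 1 says exactly that the trained classifier satisfies (1) in every causal model on $G$.

**Lemma 4.** *If $\mathbf F$ is unfair, then the classifier trained on $P$ violates (1) in some causal model on $G$, not necessarily a faithful one.*

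*Proof.* Let $\mathbf M=\mathrm{Pa}(Y')$. Take a shortest directed path in $G'$ from $\mathbf S$ to $\mathbf M$, and let $Z$ be its last vertex. By minimality of $\mathbf M$, there are values $\mathbf m,\mathbf m'$ that differ only at $Z$ and have $P(Y\mid\mathbf m)\neq P(Y\mid\mathbf m')$.

Each vertex of the path has at least two values, by faithfulness. Let the path copy one bit from its first vertex, and let $Z$ take its value from $\mathbf m$ or $\mathbf m'$ according to that bit. Make all other variables constant, in agreement with $\mathbf m$. With $\mathbf A$ held at these constants, flipping the bit changes the law of $Y'$. ∎

## 6 Related Work

The setting, the algorithm and the three conditions are due to Galhotra et al. [3], and we know of no other proof of their theorem. Ling et al. [6] select fair features using Markov blankets and justify the selection by expansions like those in [3].

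Lemma 1 is a variant of known criteria, and we do not claim its idea. Kusner et al. [4, Lemma 1] observe that a function of non-descendants of the sensitive attribute is counterfactually fair. Salimi et al. [9] characterize justifiable fairness by directed paths through admissible attributes, with faithfulness needed for the converse. They also give a sufficient CI condition on the training label (Theorem 3.5 and Corollary 3.8 of the extended version). Lauritzen and Nilsson [5] delete the observations that an optimal decision does not need. Everitt et al. [2, Theorem 12] use the reduced graph to decide which variables an optimal policy can be forced to respond to, and Ashurst et al. [1] apply the same reduction to supervised learning. Lemma 4 is in the spirit of these completeness arguments. None of these works concerns the sets $\mathbf C_1$ and $\mathbf C_2$, which are the subject of Lemmas 2 and 3. The description of d-separation by walks is taken from Studený [10].

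## 7 Conclusion

The three conditions of [3] together say that a feature is unsafe exactly when it lies in $\mathbf U$ and is rejected by `SeqSel`. This follows from one independence criterion and the fact that all parents of $\mathbf C_1$ lie in $\mathbf A\cup\mathbf C_1$. That fact relies on all common causes being observed, and it is natural to ask what replaces it when some are hidden.
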